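# Eigenvalues at Half the Cost of Eigenvectors: Sharp Query Complexity via a Wishart Limit Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simchowitz, El Alaoui and Recht showed that finding the top $r$-dimensional eigenspace of a $d\times d$ deformed Wigner matrix $M=W+\lambda UU^\top$ takes order $r\log d/\log\lambda$ matrix–vector queries. We ask how much of this cost remains if one wants only the top eigenvalues, which in this model means counting the spikes. Let $\tau=\log d/(4\log\lambda)$. We show that information about $r$ arrives in indivisible units of $\tau$ queries. For non-integer $\beta$, an optimal adaptive algorithm with $\beta\tau$ queries learns, asymptotically, exactly as much as it would from one $\lfloor\beta\rfloor\times\lfloor\beta\rfloor$ Wishart matrix with $r$ degrees of freedom. Optimal error probabilities are therefore step functions of $\beta$. Telling $r$ spikes from $r-1$ costs $r\tau$ queries, whereas finding them costs $2r\tau$.

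The saving persists in the worst case. We give an algorithm that approximates the top $r$ eigenvalues of any positive semidefinite matrix with $(r+1)\tau$ queries, where $\lambda$ is now set by the accuracy. For every $r\ge2$ this beats all methods that report Ritz values, block Lanczos included. Its leading constant is optimal as $r\to\infty$ and the failure probability vanishes. The dimension need only be polynomial in the other parameters.

## 1 Introduction

The standard way to compute the leading eigenvalues of a large matrix is to find an approximately invariant subspace and report its Ritz values. Simchowitz, El Alaoui and Recht [SER18] determined, up to constants, how many matrix–vector products are needed to find such a subspace. Their argument bounds the overlap between the queries and a planted subspace, so it does not constrain an algorithm whose output is a list of numbers. Can the top $r$ eigenvalues be computed more cheaply than the top $r$ eigenvectors?

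We show that they can, and that for large $r$ the best possible saving is a factor of two. Write $\mu_1(A)\ge\mu_2(A)\ge\cdots$ for the eigenvalues of a symmetric matrix $A$, and $\mathrm{Stief}(d,r)$ for the $d\times r$ matrices with orthonormal columns. Given an accuracy $\epsilon>0$, define $\lambda>1$ and $\tau$ by

$$\lambda+\lambda^{-1}=2+4\epsilon,\qquad \tau=\frac{\log d}{4\log\lambda}=\frac{\log d}{8\operatorname{arcsinh}\sqrt\epsilon}.\tag{1}$$

**Theorem 1 (Main Theorem).** *For every $\delta\in(0,1)$ there is $C_\delta$ such that the following hold for all $r\ge1$, $\epsilon\in(0,1]$ and $d\ge(2r/\epsilon)^{C_\delta}$. Each guarantee is required on every positive semidefinite $A\in\mathbb R^{d\times d}$.*

*(a) Some algorithm makes at most $(1+\delta)(r+1)\tau$ queries and, with probability at least $1-\delta$, returns numbers satisfying*
$$\mu_i(A)/(1+\epsilon)\le\hat\mu_i\le\mu_i(A),\qquad i=1,\dots,r.\tag{2}$$

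*(b) An algorithm that achieves (2) for the single index $i=r$, with probability at least $1-p\ge\frac12$, needs at least $\big((1-2p)^2-\delta\big)r\tau$ queries.*

*(c) An algorithm that returns $\hat V\in\mathrm{Stief}(d,r)$ with $\mu_r(\hat V^\top A\hat V)\ge\mu_r(A)/(1+\epsilon)$, with probability at least $\delta$, needs at least $(2-\delta)r\tau$ queries.*

Parts (a) and (b) are the new content. Part (c) is the determinant argument of [SER18] with the constant tracked, and is included for comparison. For fixed $r$ and vanishing failure probability, we leave open where the worst-case constant lies between $r$ and $r+1$. On the deformed Wigner model there is no such gap: we determine the asymptotically optimal error of every test between two values of $r$.

**New Techniques.** Beyond $\tau$ queries the spikes visibly affect the responses, so a comparison with pure noise no longer works. We instead simulate the algorithm's entire transcript. An oracle monitors the conditional covariance of the overlaps between the hidden spikes and the vectors seen so far. Just before a direction would become detectable, the oracle gives away the corresponding spike. Each gift discloses one $\chi^2$ variable and nothing else about $r$, and the spikes that stay hidden have no noticeable effect. A determinant potential gains at most $\lambda^2$ per query and loses nearly $\sqrt d$ per gift, which limits the number of gifts.

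The algorithm applies a Chebyshev filter to $r+1$ Gaussian vectors and forms their Gram matrix. Ritz values converge only once the wanted eigenvalues outweigh the rest of the spectrum, whose weight may be of order $d$. However, the rest of the spectrum contributes a multiple of the identity, up to an error of order $\sqrt d$. The gap between the two *smallest* eigenvalues of the Gram matrix ignores that multiple, so a filter of half the degree suffices. A level repulsion estimate makes this work for every spectrum.

**Related Work.** From [SER18] we take the model, the Gaussian conditioning on adaptive queries, and the idea of a determinant potential. That paper remarks, without proof, that its methods extend to testing against pure noise. Its predecessor [SER17] proves an $\Omega(\log d/\log\lambda)$ bound for detecting one spike when $\lambda$ is large. Neither compares two nonzero ranks.

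The upper bounds of [KW92, MM15, Tro21] concern Ritz values. Lower bounds for one extreme eigenvalue, for spectral sums and for rank-one approximation appear in [BHSW20, CDLLN23, BN23, DEM26], the last with explicit constants. The block Krylov reduction of [CDLLN23] replaces $\mathsf T$ queries by about $\mathsf T^2$, and so does not by itself yield a factor $r$. Zhang et al. [Z+26] prove an $\Omega(\min\{d,r/\sqrt\epsilon\})$ bound for spectral low-rank approximation, where the output is again a subspace. We know of no earlier bound of order $r\log d/\sqrt\epsilon$ for eigenvalues alone.

That high-dimensional noise adds a multiple of the identity to a small Gram matrix, and that this multiple can be removed, is known in statistics [HMN05, YA12]. Extracting $2k$ moments from $k$ products is classical [GM10], and polynomial filters are widely used to count eigenvalues [DPS16]. Our level repulsion lemma adapts the proof of Minami's estimate in [CGK09].

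## 2 Statement of Main Results

**Definition 2.1 (Query Model).** An algorithm with $\mathsf T$ queries chooses vectors $v_1,\dots,v_{\mathsf T}$ and receives the exact product of the unknown symmetric matrix with each. Every choice may depend on earlier responses and on a random seed. The *transcript* consists of the seed, the queries and the responses.

**Definition 2.2 (Deformed Wigner Model).** Fix $\lambda>1$ and $R\ge1$. Under $\mathbb P_r$, for $r\in\{0,\dots,R\}$, the matrix is $M=W+\lambda UU^\top$. Here $W\sim\mathrm{GOE}(d)$ has entries of variance $1/d$ off the diagonal and $2/d$ on it, and $U$ is independent of $W$ and uniform on $\mathrm{Stief}(d,r)$. Algorithms know $\lambda$ and $R$ but not $r$.

**Definition 2.3 (Wishart Experiment).** Let $\mathbb B_{r,m}$ be the law of independent variables $Y_j\sim\chi^2_{(r-j+1)_+}$, $j=1,\dots,m$, where $\chi_0^2=0$.

By Bartlett's decomposition, these are the Cholesky pivots of $S=ZZ^\top$ for a standard Gaussian $Z\in\mathbb R^{m\times r}$. They are a sufficient statistic for $r$, so observing them is equivalent to observing $S$.

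Throughout, $C$ denotes universal constants, $\mathrm{TV}$ is total variation distance, and
$$L=\max\{2,\ R,\ \mathsf T,\ \lambda,\ (\lambda-1)^{-1},\ \log d\}.$$
Note that $\lambda^{2\tau}=\sqrt d$. Our first result says that appreciably fewer than $(m+1)\tau$ queries reveal no more than $\mathbb B_{r,m}$ does.

**Theorem 2.1 (Simulation).** *For every $m\ge0$ and every algorithm with $\mathsf T$ queries, there is a randomized map $\mathsf S$, not depending on $r$, such that for all $r\le R$,*
$$\mathrm{TV}\big(\text{transcript under }\mathbb P_r,\ \mathsf S(\mathbb B_{r,m})\big)\le CL^8\,\frac{\lambda^{2\mathsf T/(m+1)}}{\sqrt d}.$$

Conversely, slightly more than $m\tau$ queries produce a sample from $\mathbb B_{r,m}$.

**Theorem 2.2 (Attainment).** *For all $m,k\ge1$ there is an algorithm with $\mathsf T=mk$ queries such that for all $r\le R$,*
$$\mathrm{TV}\big(\text{output under }\mathbb P_r,\ \mathbb B_{r,m}\big)\le CL^6\big(\sqrt d\,\lambda^{-2k}+d^{-1/4}\big)^{1/16}.$$

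**Corollary 2.3 (Staircase).** *Fix $\lambda>1$, ranks $r\ne r'$, and a non-integer $\beta>0$. As $d\to\infty$, the least sum of error probabilities in testing $\mathbb P_r$ against $\mathbb P_{r'}$ with $\lfloor\beta\tau\rfloor$ queries converges to*
$$1-\mathrm{TV}\big(\mathbb B_{r,\lfloor\beta\rfloor},\,\mathbb B_{r',\lfloor\beta\rfloor}\big).$$

*Proof.* Take $m=\lfloor\beta\rfloor$ and, if $m\ge1$, $k=\lfloor\mathsf T/m\rfloor$. Since $m<\beta<m+1$ and $L=O(\log d)$, the errors in both theorems tend to zero. ∎

For one spike against two, the limit is $1$ for $\beta<1$, then $1-\exp(-1/\pi)+\operatorname{erfc}(1/\sqrt\pi)\approx0.698$ for $1<\beta<2$, and $0$ for $\beta>2$. In general, $\mathbb B_{r-1,m}$ and $\mathbb B_{r,m}$ are mutually singular exactly when $m\ge r$. The threshold for detecting the $r$-th spike is therefore $r\tau$. Locating it takes twice as long.

**Proposition 2.4 (Eigenvectors).** *Let $1\le r\le R$, and let an algorithm with $\mathsf T$ queries return $\hat V\in\mathrm{Stief}(d,r)$. With $\mathbb P_r$-probability at least $1-C/d$,*
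$$\mu_r(\hat V^\top UU^\top\hat V)\le CL^8\lambda^{2\mathsf T/r}/d.$$

Thus detection and recovery have different query thresholds even for a single spike. Our last result makes no distributional assumption.

**Theorem 2.5 (Arbitrary Matrices).** *Let $\epsilon$ and $\lambda$ be related by (1), and let $1\le r\le d$ and $k\ge1$. There is an algorithm making $k$ rounds of $r+1$ queries which, on every positive semidefinite $A$, achieves (2) with probability at least $1-Ckr^2(d^{1/4}\lambda^{-k})^{1/3}$.*

## 3 Proof Roadmap

We first deduce Theorem 1 from the results of Section 2, and then set up the oracle used in the lower bounds. Sections 4, 5 and 6 prove Theorems 2.1, 2.2 and 2.5. Appendix A proves Proposition 2.4.

### 3.1 Notation and Standard Facts

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a subspace $\mathcal E$, $P_{\mathcal E}$ is the orthogonal projection onto it, and $\Gamma_{\mathcal E}$ is the compression of a matrix $\Gamma$ to it. We use four facts.

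**(F1)** The least singular value of an $n\times n$ standard Gaussian matrix is at most $t$ with probability at most $C\sqrt n\,t$ [Ede88].

**(F2)** For independent $z_l\sim\mathcal N(0,I_m)$ and scalars $c_l$, we have $\mathbb E\|\sum_lc_l(z_lz_l^\top-I)\|_F^2=m(m+1)\sum_lc_l^2$.

**(F3)** Translating a unimodal density bounded by $b$ through a distance $h$ moves it by at most $bh$ in total variation. Also, $\mathrm{TV}(\mathcal N(a,\Sigma),\mathcal N(a',I))\le|a-a'|+C\|\Sigma-I\|_F$.

**(F4)** If $L\le d^{1/100}$, then with $\mathbb P_r$-probability at least $1-C/d$:

- $\|W\|\le2+d^{-1/4}$;
- the empirical spectral distribution function of $W$ is uniformly within $d^{-1/2}$ of that of the semicircle law;
- $|\mu_i(M)-\lambda-\lambda^{-1}|\le d^{-1/4}$ for all $i\le r$.

The first two items of (F4) follow from eigenvalue rigidity [EYY12, Theorem 2.2], and the third from [SER18, Theorem 6.1].

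### 3.2 Reduction from Estimating Eigenvalues to Counting Spikes

**Lemma 3.1.** *If $m<r$, then $\mathrm{TV}(\mathbb B_{r-1,m},\mathbb B_{r,m})\le\sqrt{m/r}$.*

*Proof.* For $n\ge2$, the density of $\chi_n^2$ with respect to $\chi_{n-1}^2$ is $\sqrt y/\mathbb E\chi_{n-1}$. Since $\mathbb E\chi_{n-1}\,\mathbb E\chi_n=n-1$, its second moment is $(\mathbb E\chi_n)^2/(n-1)\le n/(n-1)$. The product over $n=r-m+1,\dots,r$ telescopes, so the full likelihood ratio $\ell$ satisfies $\mathbb E\ell^2\le r/(r-m)$. Hölder's inequality gives $(\mathbb E\sqrt\ell)^2\ge1/\mathbb E\ell^2$. Finally, $\mathrm{TV}^2\le1-(\mathbb E\sqrt\ell)^2$. ∎

*Proof of Theorem 1.* For (a), apply Theorem 2.5 with $k=\lfloor(1+\delta)\tau\rfloor$. The failure probability is at most $Ckr^2d^{-\delta/12}$, which is below $\delta$ when $C_\delta$ is large.

For (b) and (c), we may assume $\mathsf T\le2r\tau$. Use the deformed Wigner model with $R=r$ and spike strength $\lambda'=\lambda^{1+\delta/4}$. Then $L\le Cr\epsilon^{-1/2}\log d$, which is below any prescribed power of $d$ when $C_\delta$ is large. Convexity of $\cosh$ gives $\lambda'+1/\lambda'\ge2+4\epsilon+\delta\epsilon$.

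Put $A=M+(2+d^{-1/4})I$, so that queries to $A$ and to $M$ are equivalent. On the event in (F4), $A$ is positive semidefinite and

$$\mu_r(A)\le4+2d^{-1/4}<4+\frac{\delta\epsilon}4\ \text{ under }\mathbb P_{r-1},\qquad \frac{\mu_r(A)}{1+\epsilon}\ge4+\frac{\delta\epsilon}2\ \text{ under }\mathbb P_r.\tag{3}$$

An algorithm as in (b) therefore has transcripts at distance at least $1-2p-C/d$ under the two laws. Suppose that $\mathsf T<((1-2p)^2-\delta)r\tau$, and let $m=\lfloor(1+\delta/2)\mathsf T/\tau\rfloor$. Then $m/r\le(1-2p)^2-\delta/2$ and $(\lambda')^{2\mathsf T/(m+1)}\le d^{1/2-\delta/12}$. By Theorem 2.1 and Lemma 3.1, the distance is at most $1-2p-\delta/4+CL^8d^{-\delta/12}$. This is a contradiction.

For (c), work under $\mathbb P_r$. On the event in (F4), $A\preceq(4+2d^{-1/4})I+\lambda'UU^\top$. By (3), success forces $\mu_r(\hat V^\top UU^\top\hat V)\ge\delta\epsilon/(4\lambda')$. If $\mathsf T<(2-\delta)r\tau$, Proposition 2.4 bounds the same quantity by $CL^8d^{-\delta/4}$, which is smaller. The success probability is then at most $C/d<\delta$. ∎

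### 3.3 An Oracle That Gives Spikes Away

By conditioning on the seed and applying Gram–Schmidt, we may assume that the algorithm is deterministic and that its queries are orthonormal.

The oracle maintains the span $\mathcal V$ of the answered queries, a *known space* $\mathcal K\supseteq\mathcal V$, and the *frontier* $\mathcal F=\mathcal K\cap\mathcal V^\perp$. It also maintains a decomposition
$$UU^\top=\sum_{i\le j}u_iu_i^\top+HH^\top,\qquad H\in\mathrm{Stief}(d,s),\quad s=r-j.$$
The vectors $u_i\in\mathcal K$ have been published, and $H$ is hidden. Define
$$X=\sqrt d\,P_{\mathcal K}H,\qquad H^\perp=P_{\mathcal K^\perp}H,\qquad \Sigma=(H^\perp)^\top H^\perp=I-X^\top X/d.$$
Adding a unit vector $f\perp\mathcal K$ to $\mathcal K$ changes $X$ to $X+f\xi^\top$, where $\xi=\sqrt d\,H^\top f$.

Finally, the oracle keeps a positive semidefinite matrix $\Gamma$, with range in $\mathcal K$, that is computed from published data alone. It will play the role of the covariance of the columns of $X$.

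Initially $\mathcal V=\mathcal K=\{0\}$, $H=U$ and $\Gamma=0$. Fix a threshold $\gamma_*\ge1$. A query $v\perp\mathcal V$ is processed in three steps.

**Step 1 (Extend).** If $v\notin\mathcal K$, add the unit vector $f$ along $P_{\mathcal K^\perp}v$ to $\mathcal K$, and set $\Gamma\leftarrow\Gamma+ff^\top$. Now $v\in\mathcal F$.

**Step 2 (Answer).** Publish
$$a=\sqrt d\,P_{\mathcal F}(W+\lambda HH^\top)v,\qquad y=\sqrt d\,P_{\mathcal K^\perp}(W+\lambda HH^\top)v.$$
Add $v$ to $\mathcal V$ and $f=y/|y|$ to $\mathcal K$. Set $\Gamma\leftarrow(I+\lambda fv^\top)\Gamma(I+\lambda vf^\top)+ff^\top$.

**Step 3 (Release).** Repeat the following while $\gamma:=\|\Gamma_{\mathcal F}\|$ exceeds $\gamma_*$. Let $w\in\mathcal F$ be a top unit eigenvector of $\Gamma_{\mathcal F}$.

- If $s=0$, publish $Y=0$ and freeze $\Gamma$ at zero for the rest of the run.
- Otherwise, publish $Y=|X^\top w|^2/\gamma$. Let $e$ be the unit vector along $X^\top w$ (arbitrary if this vanishes), and let $b=Xe$. If $|b|^2>\sqrt d$, *abort*. If not, publish $u=He$, add the unit vector $f$ along $P_{\mathcal K^\perp}u$ to $\mathcal K$, and replace $H$ by $HO$, where $[e,O]$ is an orthogonal matrix. Set
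$$\Gamma\leftarrow(I-fq^\top)\Gamma^\circ(I-qf^\top),\qquad\text{where }\ \Gamma^\circ=\Gamma-\frac{\Gamma ww^\top\Gamma}{\gamma},\quad q=\frac b{\sqrt{d-|b|^2}}.$$

The choices of $w$ and $O=O(e)$ follow fixed measurable rules. Barring an abort, the published data determine the transcript. Indeed, at the start of Step 2,
$$Mv=P_{\mathcal V}Mv+\frac{a+y}{\sqrt d}+\lambda P_{\mathcal V^\perp}\sum_iu_iu_i^\top v,\tag{4}$$
and by symmetry $P_{\mathcal V}Mv$ is known from earlier responses.

The *history* consists of the published data together with all values of $X$ so far.

**Lemma 3.2 (Conditional Laws).** *At every stage, conditionally on the history, $W_{\mathcal V^\perp}$ is distributed as a compression of $\mathrm{GOE}(d)$. Independently of it, $H^\perp$ is distributed as $Q\Sigma^{1/2}$, where $Q$ is a uniform orthonormal $s$-frame in $\mathcal K^\perp$.*

*Proof.* We use induction. The history determines $\Sigma$, so the claim about $H^\perp$ amounts to invariance of its law under orthogonal transformations of $\mathcal K^\perp$.

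Step 1 conditions on $(H^\perp)^\top f$, and Step 3 conditions on $H^\perp e$, which is a multiple of $f$. Both preserve invariance under the transformations that fix $f$, and neither involves $W$.

In Step 2, put $x=X^\top v$. The induction hypothesis gives
$$a=\lambda P_{\mathcal F}Xx/\sqrt d+g',\qquad y=\lambda H^\perp x+g,\tag{5}$$
with $g'\sim\mathcal N(0,P_{\mathcal F}+vv^\top)$ and $g\sim\mathcal N(0,P_{\mathcal K^\perp})$. The variables $g$, $g'$, $H^\perp$ and the compression of $W$ to the new $\mathcal V^\perp$ are independent. Since $|H^\perp x|^2=x^\top\Sigma x$, the likelihood of $(a,y)$ depends on $H^\perp$ only through $(H^\perp)^\top y$. Conditioning on $(a,y,\xi)$ therefore again preserves invariance under the transformations that fix $f$. ∎

The history is thus a process with explicit transitions, which we now record. Let $n=\dim\mathcal K^\perp$.

In Step 2, $a$ is given by (5) and is independent of $(y,\xi)$. By rotation invariance, $f$ is uniform on the unit sphere of $\mathcal K^\perp$ and is independent of $(|y|,\xi)$. Writing $\zeta=Q^\top y$, we have
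$$\zeta=\lambda\Sigma^{1/2}x+z,\qquad |y|^2=|\zeta|^2+\nu,\qquad \xi=\frac{\sqrt d}{|y|}\,\Sigma^{1/2}\zeta,\tag{6}$$
where $z\sim\mathcal N(0,I_s)$ and $\nu\sim\chi^2_{n-s}$ are independent.

In Step 1, $\xi$ has the law given by (6) with $x=0$.

In Step 3, $f$ is uniform on the unit sphere of $\mathcal K^\perp$, and $u=b/\sqrt d+\sqrt{1-|b|^2/d}\,f$. The orthogonality relation $(HO)^\top u=0$ forces $\sqrt d\,(HO)^\top f=-O^\top X^\top q$. Hence
$$X\leftarrow(I-fq^\top)XO.\tag{7}$$

## 4 Proof of Theorem 2.1 (Simulation)

Set $\Lambda=\lambda^{2\mathsf T/(m+1)}$ and $\gamma_*=8L\Lambda$. We may assume that $L^8\Lambda/\sqrt d$ is below a small universal constant, since otherwise the claim is trivial.

We compare the history with an *ideal process*. It follows the same rules, with responses defined by (4), except for two transitions:

- In Step 1, $\xi\sim\mathcal N(0,I_s)$.
- In Step 2, $a=g'$, $y=g$ and $\xi\sim\mathcal N(\lambda x,I_s)$, all independent.

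Step 3 keeps the transition described above, including (7). The proof rests on three lemmas.

**Lemma 4.1 (Information).** *In the ideal process, conditionally on the published data, the columns of $X$ are independent $\mathcal N(0,\Gamma)$ vectors. The $j$-th value of $Y$ has conditional law $\chi^2_{(r-j+1)_+}$. The conditional law of every other published item, and of the decision to abort, does not depend on $r$.*

**Lemma 4.2 (Budget).** *At all times $\operatorname{tr}\Gamma\le4L^3\gamma_*$. At most $m$ values of $Y$ are published.*

**Lemma 4.3 (Approximation).** *From any history, the real and ideal transitions in Step 1 or Step 2 differ by at most $C(\lambda^2\|X\|^2+R)/\sqrt d$ in total variation.*

By Lemmas 4.1 and 4.2, the published data of the ideal process can be generated from one sample $(Y_1,\dots,Y_m)\sim\mathbb B_{r,m}$, without knowledge of $r$. Let $\mathsf S$ draw the seed, generate these data, and return the resulting transcript. After an abort it returns an arbitrary value.

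The same two lemmas show that at every stage of the ideal process,
$$\mathbb E\big[\|X\|_F^2\mid\text{published data}\big]=s\operatorname{tr}\Gamma\le CL^5\Lambda.$$
Couple the two processes optimally, one step at a time, until they first differ. Steps 1 and 2 occur at most $2L$ times in total. By Lemma 4.3, the processes ever differ with probability at most $CL^8\Lambda/\sqrt d$.

Since $|b|\le\|X\|_F$, Markov's inequality bounds the probability that the ideal process aborts by $R\cdot CL^5\Lambda/\sqrt d$. Outside these two events, the simulated transcript equals the real one. ∎

### 4.1 Proof of Lemma 4.1

We use induction. In Steps 1 and 2, the newly published data are conditionally independent of $X$, and their law does not involve $r$. With a fresh $z\sim\mathcal N(0,I_s)$, the two updates are
$$X\leftarrow X+fz^\top,\qquad X\leftarrow(I+\lambda fv^\top)X+fz^\top.$$
These match the updates of $\Gamma$.

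Consider the $j$-th pass through Step 3, so that $s=r-j+1$. If $s=0$, then $Y=0$ and $X$ has no columns, so there is nothing to prove. Otherwise $w^\top\Gamma w=\gamma$, and Gaussian regression gives
$$X=\gamma^{-1}\Gamma w\,(X^\top w)^\top+X^\circ.$$
Here $X^\top w\sim\mathcal N(0,\gamma I_s)$, and $X^\circ$ is independent of it, with independent $\mathcal N(0,\Gamma^\circ)$ columns. Thus $Y\sim\chi_s^2$, and
$$b=\sqrt{Y/\gamma}\;\Gamma w+X^\circ e,\qquad XO=X^\circ O.$$
Conditionally on $X^\top w$, the matrix $X^\circ[e,O]$ still has independent $\mathcal N(0,\Gamma^\circ)$ columns. So the law of $b$ given $Y$ does not depend on $r$, and neither does that of $f$ or $u$. Moreover, $XO$ is independent of $(Y,b,f)$. By (7), its update matches that of $\Gamma$.

Finally, $Y=0$ almost surely exactly when $s=0$. The branch taken in Step 3 is therefore determined by $Y$. ∎

### 4.2 Proof of Lemma 4.2

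*The trace.* Step 1 adds at most $1$ to $\operatorname{tr}\Gamma$. Each round begins with $\|\Gamma_{\mathcal F}\|\le\gamma_*$, and Step 1 preserves this. Since $\Gamma f=0$ before the update, Step 2 adds $\lambda^2v^\top\Gamma v+1\le\lambda^2\gamma_*+1$.

In a release, $|q|^2\le2/\sqrt d$. As long as the claimed bound holds, a release therefore adds at most
$$q^\top\Gamma^\circ q\le8L^3\gamma_*/\sqrt d\le1.\tag{8}$$
By induction, the trace never exceeds $\mathsf T(\lambda^2\gamma_*+2)+R\le4L^3\gamma_*$.

*The number of releases.* Consider the potential
$$\Psi=\det(I_{\mathcal F}+\Gamma_{\mathcal F}/L),$$
which starts at $1$. Step 1 multiplies it by at most $1+1/L$.

In Step 2, let $D$ be the linear map from the old frontier to the new one that fixes $\mathcal F\cap v^\perp$ and sends $v$ to $\lambda f$. The new compression of $\Gamma$ is $D\Gamma_{\mathcal F}D^\top+ff^\top$. Since $DD^\top=I+(\lambda^2-1)ff^\top$ and $\lambda^2-1\ge1/L$,
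$$I+(D\Gamma_{\mathcal F}D^\top+ff^\top)/L\ \preceq\ D(I+\Gamma_{\mathcal F}/L)D^\top.$$
So Step 2 multiplies $\Psi$ by at most $\lambda^2$.

In a release, $\Gamma^\circ_{\mathcal F}=\Gamma_{\mathcal F}-\gamma ww^\top$, which divides $\Psi$ by $1+\gamma/L>8\Lambda$. The compression is then bordered by a row and column for $f$, with diagonal entry $q^\top\Gamma^\circ q$. By (8) and Fischer's inequality, this multiplies $\Psi$ by at most $1+1/L$.

Just before the $j$-th value of $Y$ is published, $\|\Gamma_{\mathcal F}\|>\gamma_*$, and so
$$8\Lambda<\Psi\le(1+1/L)^{\mathsf T+R}\lambda^{2\mathsf T}(8\Lambda)^{-(j-1)}\le8\Lambda^{m+1}(8\Lambda)^{-(j-1)}.$$
Thus $(8\Lambda)^j<8\Lambda^{m+1}$, which forces $j\le m$. ∎

### 4.3 Proof of Lemma 4.3

If $s=0$, the transitions coincide. If $\|X\|^2>\sqrt d$, the bound exceeds $1$. So assume that $s\ge1$ and $\|\Sigma-I\|\le d^{-1/2}$. Note that $|x|\le\|X\|$ and $n-s\ge d-4L\ge d-\sqrt d$. It suffices to treat Step 2, since Step 1 corresponds to $x=0$.

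By (5), the two laws of $a$ differ by at most $\lambda\|X\|^2/\sqrt d$. In both processes, $a$, $f$ and $(|y|,\xi)$ are independent and $f$ is uniform. It remains to compare the laws of $(|y|,\xi)$.

In the formula $|y|^2=|\zeta|^2+\nu$ of (6), replace $|\zeta|^2$ by an independent $\chi_s^2$ variable. The density of $\nu$ is unimodal and bounded by $C/\sqrt d$. By (F3), the replacement changes the law of $(|y|,\zeta)$, and hence that of $(|y|,\xi)$, by at most
$$C(\mathbb E|\zeta|^2+s)/\sqrt d\le C(\lambda^2|x|^2+2s)/\sqrt d.$$

Now $|y|^2\sim\chi_n^2$, as in the ideal process. Given $t=\sqrt d/|y|$, we have $\xi\sim\mathcal N(\lambda t\Sigma x,\,t^2\Sigma)$. By (F3), the distance from this law to $\mathcal N(\lambda x,I)$ is at most
$$\lambda|(t\Sigma-I)x|+C\|t^2\Sigma-I\|_F.$$
Since $\mathbb E|t-1|\le\mathbb E|t^2-1|\le C/\sqrt d$, this has expectation at most $C(\lambda|x|+\sqrt s)/\sqrt d$. Adding the three errors proves the lemma. ∎

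## 5 Proof of Theorem 2.2 (Attainment)

Let $\eta=(\sqrt d\,\lambda^{-2k}+d^{-1/4})^{1/2}$. We must achieve error $CL^6\eta^{1/8}$. We may therefore assume that $d$ is large, $\eta\le1$ and $L\le d^{1/100}$.

### 5.1 Measuring the Wishart Matrix

Let $p$ be the Chebyshev polynomial of the second kind of degree $2k$, scaled so that
$$p(t+t^{-1})=t^{2k}+t^{2k-2}+\dots+t^{-2k}.$$
It has mean zero under the semicircle law. With $\theta=\lambda+\lambda^{-1}$, we have $p(\theta)\ge\lambda^{2k}$.

Draw a standard Gaussian $\Omega\in\mathbb R^{d\times m}$ and compute $M\Omega,\dots,M^k\Omega$. Inner products among these blocks and $\Omega$ determine
$$\hat S=\frac{\Omega^\top p(M)\Omega}{p(\theta)}=\sum_{l=1}^d\frac{p(\mu_l)}{p(\theta)}\,z_lz_l^\top.$$
Here $\mu_l=\mu_l(M)$, and $z_l$ is the image of the $l$-th eigenvector under $\Omega^\top$. Given $M$, the $z_l$ are independent $\mathcal N(0,I_m)$ vectors. Put $Z=[z_1,\dots,z_r]$ and $S=ZZ^\top$, and work on the event in (F4).

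For $l>r$, interlacing places $\mu_l$ in $J=[-2-d^{-1/4},\,2+d^{-1/4}]$. It also shows that the counting function of these eigenvalues is within $r$ of that of $W$. On $J$ we have $|p|\le Ck$, and $p$ has at most $2k$ monotone pieces. Integration by parts against the semicircle law gives
$$\Big|\sum_{l>r}p(\mu_l)\Big|\le Ck^2(\sqrt d+r).$$
By (F2), the sum $\sum_{l>r}p(\mu_l)(z_lz_l^\top-I)$ has expected norm at most $Cmk\sqrt d$.

The zeros of $p$ lie in $[-2,2]$, so $0<p'(t)/p(t)\le2k/(t-2)$ for $t>2$. Since $\theta-2\ge L^{-3}$, it follows that $|p(\mu_l)/p(\theta)-1|\le CL^4d^{-1/4}$ for $l\le r$.

Together, these bounds give $\mathbb E_\Omega\|\hat S-S\|\le CL^6\eta^2$. By Markov's inequality and (F4),
$$\mathbb P\big[\|\hat S-S\|>\eta\big]\le CL^6\eta.\tag{9}$$

### 5.2 Extracting the Pivots

The $j$-th pivot of a positive semidefinite matrix $B$ is
$$\min\{c^\top Bc:\ c_j=1,\ c_l=0\text{ for }l>j\}.$$
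The pivot $Y_j$ of $S$ is the squared distance from row $j$ of $Z$ to the span of the earlier rows, so $(Y_j)\sim\mathbb B_{r,m}$. Let $\hat Y_j$ be the pivots of $\hat S+\eta I$, or zero if this matrix is not positive semidefinite.

When $\|\hat S-S\|\le\eta$, we have $Y_j\le\hat Y_j\le Y_j+2\eta|c|^2$ for any minimizer $c$ defining $Y_j$. Regressing row $j$ on the first $\min(j-1,r)$ rows gives a minimizer with $|c|^2\le1+\|Z\|_F^2/\sigma^2$. Here $\sigma$ is the least singular value of the leading square block of $Z$ of order $\min(m,r)$. If $r=0$, we may simply take $|c|=1$.

By (F1) and Markov's inequality, $\sigma\ge\eta^{1/8}$ and $\|Z\|_F^2\le\eta^{-1/4}$ except with probability $CL^2\eta^{1/8}$. Together with (9), this shows that except with probability $CL^6\eta^{1/8}$,
$$0\le\hat Y_j-Y_j\le4\eta^{1/2}\quad\text{for all }j.\tag{10}$$

In coordinate $j$, the algorithm outputs $0$ if $\hat Y_j\le4\eta^{1/2}$. Otherwise it outputs $(\hat Y_j^{1/2}+\eta^{1/8}g_j)^2$, where $g_j$ is a fresh standard normal variable.

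Under (10), every coordinate $j>r$ is correctly set to zero. For $j\le r$, the density of $Y_j^{1/2}$ is unimodal and bounded by a universal constant. So the threshold is passed except with probability $C\eta^{1/4}$.

By (10), $|\hat Y_j^{1/2}-Y_j^{1/2}|\le2\eta^{1/4}$. Applying (F3) to the law of $\eta^{1/8}g_j$, we may replace $\hat Y_j$ by $Y_j$ in the output at a cost of $C\eta^{1/8}$. Applying (F3) to the law of $Y_j^{1/2}$, we may then remove $g_j$ at the same cost. Summing over $j\le m$ completes the proof. ∎

## 6 Proof of Theorem 2.5 (Arbitrary Matrices)

Let $\rho=d^{1/4}\lambda^{-k}$. We may assume that $\rho\le1$. Let $T_j$ denote the Chebyshev polynomials of the first kind, and for $t>0$ put $\phi_t(x)=T_k(2x/t-1)^2$. Then $\phi_t\ge0$ everywhere, and by (1),
$$\phi_t\le1\ \text{ on }[0,t],\qquad \phi_t\ge\lambda^{2k}/4\ \text{ on }[(1+\epsilon)t,\infty).\tag{11}$$

**Algorithm.**

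1. Draw a standard Gaussian $\Omega\in\mathbb R^{d\times(r+1)}$ and compute $A\Omega,\dots,A^k\Omega$.
2. For $i\le r$ and $t>0$, let $S_i(t)$ be the Gram matrix of the first $i+1$ columns of $T_k(2A/t-I)\Omega$. No further queries are needed to form it.
3. With the convention $\sup\emptyset=0$, return
$$\hat\mu_i=\sup\big\{t>0:\ \mu_i(S_i(t))-\mu_{i+1}(S_i(t))>d^{1/4}\lambda^k\big\}.$$

The analysis needs a lower bound on this gap that is uniform over the spectrum of $A$.

**Lemma 6.1 (Level Repulsion).** *Let $m\ge2$, let $B\in\mathbb R^{m\times m}$ be a fixed symmetric matrix, and let $c_1,\dots,c_{m-1}\ge1$. Put $S=B+\sum_{l<m}c_lz_lz_l^\top$, with independent $z_l\sim\mathcal N(0,I_m)$. Then for all $\eta>0$,*
$$\mathbb P[\mu_{m-1}(S)-\mu_m(S)\le\eta]\le Cm\,\eta^{1/3}.$$

Fix $i\le r$ and abbreviate $\mu_l=\mu_l(A)$. Expanding in the eigenbasis of $A$ gives $S_i(t)=\sum_l\phi_t(\mu_l)z_lz_l^\top$, where the $z_l\sim\mathcal N(0,I_{i+1})$ are independent and do not depend on $t$.

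*The estimate is not too large.* For $t\ge\mu_i$, write
$$S_i(t)=\sum_{l<i}\phi_t(\mu_l)z_lz_l^\top+\Big(\sum_{l\ge i}\phi_t(\mu_l)\Big)I+N(t),\qquad N(t)=\sum_{l\ge i}\phi_t(\mu_l)(z_lz_l^\top-I).$$
The first sum is positive semidefinite of rank at most $i-1$, so its two smallest eigenvalues are zero. By Weyl's inequality, the gap tested by the algorithm is at most $2\|N(t)\|$.

If $\mu_i>0$, expand $\phi_t$ in the basis $T_j(2x/\mu_i-1)$, $0\le j\le2k$. By (11), all coefficients are at most $2$ in absolute value. Applying (F2) to each basis polynomial gives
$$\mathbb E\sup_{t\ge\mu_i}\|N(t)\|\le Ckr\sqrt d.$$
If $\mu_i=0$, then $N(t)$ does not depend on $t$, and the same bound holds. The threshold equals $\sqrt d/\rho$, so $\mathbb P[\hat\mu_i>\mu_i]\le Ckr\rho$.

*The estimate is not too small.* We may assume that $\mu_i>0$. Take $t=\mu_i/(1+\epsilon)$. By (11), $\phi_t(\mu_l)\ge\lambda^{2k}/4$ for $l\le i$. Condition on $(z_l)_{l>i}$, and apply Lemma 6.1 to $4\lambda^{-2k}S_i(t)$ with $m=i+1$ and $\eta=4\rho$. This gives $\mathbb P[\hat\mu_i<t]\le Cr\rho^{1/3}$.

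A union bound over $i\le r$ proves the theorem. ∎

### 6.1 Proof of Lemma 6.1

We use the spectral averaging inequality: for a symmetric matrix $B'$, a unit vector $\omega$ and an interval $J$,
$$\int_{\mathbb R}\omega^\top\mathbf 1_J(B'+h\,\omega\omega^\top)\,\omega\,dh\le|J|.\tag{12}$$
To see this, note that the derivative in $h$ of each eigenvalue is, almost everywhere, the squared overlap of its eigenvector with $\omega$. By interlacing, the eigenvalues sweep out intervals with disjoint interiors. A change of variables gives (12).

Let $S^{(l)}=S-c_lz_lz_l^\top$, and let $J_l$ be the closed interval of radius $\eta$ about $\mu_{m-1}(S^{(l)})$. Both are independent of $z_l$. Write $z_l=\sqrt\nu\,\omega$, where $\omega$ is a unit vector and $\nu$ is independent of it, with the $\chi^2_m$ density $\psi_m$. We have $\nu\psi_m(\nu)=m\psi_{m+2}(\nu)\le m/2$. Integrating over $\nu$ and using (12),
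$$\mathbb E\big[z_l^\top\mathbf 1_{J_l}(S)z_l\big]\le\frac m2\cdot\frac{2\eta}{c_l}\le m\eta.$$
Hence $F=\sum_{l<m}z_l^\top\mathbf 1_{J_l}(S)z_l$ has mean at most $m^2\eta$.

Now suppose that $\mu_{m-1}(S)-\mu_m(S)\le\eta$. Interlacing gives $\mu_m(S)\le\mu_{m-1}(S^{(l)})\le\mu_{m-1}(S)$, so the two smallest eigenvalues of $S$ lie in every $J_l$. Let $P$ project onto two corresponding orthonormal eigenvectors, and put $Z=[z_1,\dots,z_{m-1}]$. Since $P$ has rank two,
$$F\ge\operatorname{tr}(PZZ^\top)\ge\mu_{m-1}(ZZ^\top).$$
Apply (F1) to a square block of $Z$, and Markov's inequality to $F$. For every $t>0$, the probability in the lemma is then at most $C\sqrt m\,t+m^2\eta/t^2$. Take $t=\sqrt m\,\eta^{1/3}$. ∎

## Appendix A: Proof of Proposition 2.4 (Eigenvectors)

We may assume that $d$ is large and $L^8\le d$. Append $r$ queries so that the span of all $N=\mathsf T+r\le2L$ queries contains the range of $\hat V$. Run the oracle without Step 3, so that $H=U$ throughout. Put
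$$x_i=\sqrt d\,U^\top v_i,\qquad G_k=\sum_{i\le k}x_ix_i^\top\preceq dI.$$
It suffices to show that $\mu_r(G_N)\le CL^8\lambda^{2\mathsf T/r}$.

Each of the at most $4L$ steps replaces $\Sigma$ by $\Sigma-\xi\xi^\top/d$. By (6) and the Sherman–Morrison formula, this update is
$$\Sigma^{-1}\leftarrow\Sigma^{-1}+\nu^{-1}(\lambda x+\Sigma^{-1/2}z)(\lambda x+\Sigma^{-1/2}z)^\top,$$
with $x=0$ in Step 1. By standard $\chi^2$ tail bounds, with probability at least $1-C/d$, every step has $|z|^2\le CL$ and $d/\nu\le1+1/L$. Work on this event, and let $\alpha=(1+1/L)^2\lambda^2$.

Apply the inequality $(a+b)(a+b)^\top\preceq(1+1/L)aa^\top+(1+L)bb^\top$ to each update. Whenever $k$ queries have been answered,
$$d(\Sigma^{-1}-I)\preceq\alpha G_k+CL^3\kappa I,$$
where $\kappa$ is the largest earlier value of $\|\Sigma^{-1}\|$. Since $G_k\preceq dI$, induction gives $\kappa\le6\lambda^2$.

After Step 1 of round $k+1$, the first $k+1$ queries lie in $\mathcal K$. Therefore
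$$G_{k+1}\preceq X^\top X=d(I-\Sigma)\preceq d(\Sigma^{-1}-I)\preceq\alpha G_k+CL^5I.$$
Since $\alpha-1\ge1/L$, taking $\Delta=CL^6$ gives $G_{k+1}+\Delta I\preceq\alpha(G_k+\Delta I)$.

We finish as in [SER18, Lemma 5.1]. The difference $G_{k+1}-G_k$ has rank one, so $\det(G_k+\Delta I)$ grows by a factor of at most $\alpha$ per query. Hence
$$\mu_r(G_N)\le\Delta\,\alpha^{N/r}\le CL^8\lambda^{2\mathsf T/r}.\qquad∎$$

**Remark.** Block Lanczos attains the constant $2$, by the usual argument. Take a standard Gaussian $\Omega\in\mathbb R^{d\times r}$, let $t=\mu_r(A)/(1+\epsilon)>0$, and put $B=T_k(2A/t-I)\Omega$. By (11),
$$B^\top(A-tI)B\succeq t\big(\epsilon\lambda^{2k}\sigma^2/4-\|\Omega\|^2\big)I,$$
where $\sigma$ is the least singular value of an $r\times r$ standard Gaussian matrix. In the setting of Theorem 1, the right side is positive definite with high probability once $k\ge(2+\delta)\tau$. The $r$-th Ritz value of the block Krylov space then exceeds $t$.
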